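\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{;}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\title{Test \& Roll Without a Prior:\\ Admissible and Dominated A/B Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm tests two treatments on part of a finite population and deploys the challenger to everyone else if the difference in sample means clears a threshold. We determine exactly which choices of the two sample sizes and the threshold are admissible, meaning that no other single test, with any deployment rule, earns at least as much for all true means and more for some. The model has Normal responses with known variances, continuous sample sizes, an expected-profit objective and no deployment cost.

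Standard practice can fail this requirement. With equal variances, a 50/50 test that deploys on two-sided 5\% significance and uses more than 10.8\% of the population earns strictly less than one fixed smaller test \emph{at every nonzero treatment effect}. We also give two explicit conditions that are necessary for a plan to maximize profit under some prior, and sufficient when they hold strictly. With equal variances, they rule out every 95/5 threshold plan that tests more than $1/19$ of the population. Under symmetric or log-concave priors on the effect, the standard test is not optimal at any size.

For large populations, the strict dominance extends to pooled $t$-tests, and to randomized exact tests of conversion rates bounded away from 0 and 1.
\end{abstract}

\section{Introduction}

A/B tests are a routine part of managing email, advertising and websites. In the format that \citet{FB} call a ``test \& roll,'' a firm with $N$ customers gives an incumbent treatment to $n_1$ of them and a challenger to $n_2$, and then deploys one treatment to the rest. The usual practice is to split the test evenly and deploy the challenger if
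\begin{equation}\label{eq:rule}
\overline y_2-\overline y_1>c\,\sqrt{\frac{s_1^2}{n_1}+\frac{s_2^2}{n_2}},
\end{equation}
where $\overline y_j$ is the mean response in group $j$, $s_j$ is the standard deviation of the response, and $c=1.96$.

\citet{FB} argue that this practice sacrifices profit. They derive the profit-maximizing test under Normal priors, and they show that asymmetric priors can justify small holdout groups. A manager who does not share those priors can reply that the usual practice may be right under other beliefs. Decision theory seems to support the reply, because for fixed sample sizes every threshold $c$ is admissible \citep{KR}.

We ask which plans $(n_1,n_2,c)$ can be defended under \emph{any} beliefs when the sample sizes are part of the decision. The answer, in the Normal response model of Feit and Berman, has four parts.

First, a significance test can be wrong whatever the true effect is. With equal variances and an even split, rule \eqref{eq:rule} is admissible if and only if
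\begin{equation}\label{eq:fstar}
\frac{n_1+n_2}{N}\le f^*(c)=\frac{c\,\phi(c)}{c\,\phi(c)+2\Phi(c)-1},
\end{equation}
where $\phi$ and $\Phi$ are the standard Normal density and distribution function and $f^*(0)=1/3$. At $c=1.96$ the bound is 10.76\%. Above it, a single plan with fewer customers in both groups earns strictly more at every nonzero effect, positive or negative.

Second, the whole admissible set can be described. One explicit condition decides admissibility for every split, threshold and pair of variances. A second condition decides whether a plan also survives competitors that choose their sample sizes at random.

Third, apart from boundary cases, the two conditions identify the plans that maximize profit under some prior. This limits the holdouts that priors can rationalize. With equal variances and rule \eqref{eq:rule}, the share of the population in the test cannot exceed the ratio of the smaller group to the larger one.

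Fourth, even a small significance test needs special beliefs. With equal variances, an even split with rule \eqref{eq:rule} is optimal only if the prior mean of the effect is exactly zero. If the prior on the effect is also symmetric or log-concave, then $c=1.96$ is not optimal.

Section \ref{sec:model} sets out the decision problem. Section \ref{sec:balanced} treats balanced tests, and Section \ref{sec:general} gives the general characterization and extends the dominance result to $t$-tests and conversion rates. Section \ref{sec:apps} works through two examples, and Section \ref{sec:discussion} discusses limitations. The Appendix contains the formal statements and all proofs.

\section{The Prior-Free Decision Problem}\label{sec:model}

Let $a_j=n_j/N$ be the share of the population that receives treatment $j$ in the test. Let $f=a_1+a_2$ be the test share and $r=1-f$ the roll share. Sample sizes are treated as continuous. For each $j$ with $n_j>0$ the firm observes an independent $\overline y_j\sim\mathcal N(m_j,s_j^2/n_j)$, where $s_j>0$ is known and $m_j$ is the unknown mean profit per customer. The treatment effect is $\Delta=m_2-m_1$.

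A \emph{procedure} consists of shares $a_1,a_2\ge0$ with $f\le1$ and any measurable rule $\delta(\overline y_1,\overline y_2)\in[0,1]$ giving the probability of deploying treatment 2. A \emph{lottery} draws a procedure at random before any data are seen. In either case expected profit is
\begin{equation}\label{eq:profit}
E[\Pi\mid m_1,m_2]=N(m_1+\Delta F),\qquad F=E[a_2+r\delta\mid m_1,m_2].
\end{equation}
We call $F$ the \emph{exposure}. It is the expected share of all customers who receive treatment 2.

A \emph{plan} $d=(a_1,a_2,c)$ is a procedure with $a_1,a_2,r>0$ that uses rule \eqref{eq:rule} for some real $c$. Write
\begin{equation}\label{eq:exposure}
v^2=\frac{s_1^2}{n_1}+\frac{s_2^2}{n_2},\qquad w_j=\frac{s_j^2/n_j}{v^2},\qquad F_d(\Delta)=a_2+r\,\Phi\!\left(\frac{\Delta}{v}-c\right).
\end{equation}
Here $v$ is the standard error, $w_j$ is group $j$'s share of the sampling variance, and $F_d$ is the plan's exposure. Its one-sided \emph{level} is $\alpha=\Phi(-c)$.

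A competitor is \emph{at least as good} as $d$ if it earns at least as much for all $(m_1,m_2)\in\mathbb R^2$. It \emph{dominates} $d$ if it also earns more somewhere, and \emph{strictly dominates} $d$ if it earns more whenever $m_1\ne m_2$. A plan is \emph{admissible} if no procedure dominates it. A \emph{prior} is any distribution of $(m_1,m_2)$ with finite means and $Pr(\Delta\neq0)>0$.

By \eqref{eq:profit}, strict dominance means that fewer customers receive the worse treatment on average, at every nonzero effect. It therefore persists under any positive weighting of losses, including one that counts harm from the challenger more heavily than a missed gain.

The finite-population problem goes back to \citet{An} and \citet{Co}, and Colton's maximin solution already tests one third of the population. Bayesian sample sizes are studied by \citet{CSB}, \citet{St} and \citet{FB}, and by \citet{Az} for fat-tailed priors. For a fixed sample, \citet{Te} shows that asymmetric regret can justify significance thresholds. \citet{IQW} study a different admissibility question, comparing the error exponents of fixed and adaptive designs. The general link between admissible and Bayes procedures is due to \citet{Wa}, but it does not say which plans are admissible.

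The closest work is \citet{KS}. They fix an even split and the pick-the-winner rule $c=0$, for both the plan and its competitors, and prove that the admissible total sample sizes are $(0,N/3]$. They also treat covariates and more than two treatments, which we do not. We let the split and threshold vary and allow competitors any rule. This is what produces the bound of 10.76\%: the improvement changes both group sizes and the threshold together.

\section{Admissibility with Balanced Samples}\label{sec:balanced}

Call a plan \emph{balanced} if $n_1/n_2=s_1/s_2$. This is the split that maximizes power, and it is 50/50 when the variances are equal. A balanced plan is admissible exactly when \eqref{eq:fstar} holds, and is strictly dominated otherwise (Corollary \ref{cor:special}). The bound falls as the firm demands stronger evidence:

\begin{center}
\begin{tabular}{lccccc}
\hline
Two-sided significance & pick the winner & 20\% & 10\% & 5\% & 1\%\\
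Threshold $c$ & 0 & 1.282 & 1.645 & 1.960 & 2.576\\
Largest admissible test share & 33.3\% & 21.9\% & 15.9\% & 10.8\% & 3.6\%\\
\hline
\end{tabular}
\end{center}

\subsection{Why a smaller test can always win}

A large test with a high threshold gives the challenger to many customers without evidence, and then withholds it from the rest unless the evidence is strong. The firm can shrink the test and lower the threshold so that exposure at $\Delta=0$ is unchanged. More of that exposure then responds to the data, rising when the challenger is better and falling when it is worse. The cost is a noisier estimate. Above the bound \eqref{eq:fstar}, the two groups can be cut in proportions for which the gain exceeds the cost at all effect sizes at once.

\subsection{Priors that support a balanced test}

Strictly below the bound, some prior makes the plan optimal. However, any such prior must satisfy (Proposition \ref{prop:logconcave})
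\begin{equation}\label{eq:foc}
E[\Delta]=0\qquad\text{and}\qquad E[\Delta\,\phi(\Delta/v-c)]=0.
\end{equation}
The manager must be indifferent between the treatments before the test, and indifferent again on learning that the $z$-statistic equals $c$.

If the prior on $\Delta$ is symmetric about any point, as Normal and Student $t$ priors are, this forces $c=0$. If it is log-concave, however skewed, then $|c|\le c_0$ for an explicit constant $c_0\le1$. Numerically $c_0\approx0.49$, which corresponds to a one-sided $p$-value of 0.31. Neither class of priors supports a balanced test with $c=1.96$, at any sample size.

\section{Admissibility with Arbitrary Samples}\label{sec:general}

Let $R(t)=\Phi(t)/\phi(t)$. For a plan $(a_1,a_2,c)$ define
\begin{equation}\label{eq:S}
S_1(t)=\frac{R(t)-R(-c)}{t+c},\qquad S_2(t)=\frac{R(c)-R(-t)}{t+c},\qquad \rho_j=\frac{r\,w_j}{2a_j},
\end{equation}
with $S_j(-c)$ defined by continuity. The two conditions are
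\begin{align}
&S_1(t)\le\rho_1\ \text{ and }\ S_2(t)\le\rho_2\quad\text{for some real }t,\tag{A}\\
&a_1\le w_1\ \text{ and }\ a_2\le w_2.\tag{B}
\end{align}
Our main result has three parts.
\begin{enumerate}
\item A plan is admissible if and only if (A) holds. If (A) fails, the plan is strictly dominated by an admissible plan in which both groups are smaller (Proposition \ref{prop:adm}).
\item No lottery dominates the plan if and only if (A) and (B) both hold (Proposition \ref{prop:lottery}).
\item If (A) or (B) fails, the plan maximizes expected profit under no prior. If both hold with strict inequalities, it is the unique profit-maximizing procedure under some prior (Proposition \ref{prop:prior}).
\end{enumerate}

In (A), $\rho_j$ measures the precision gained from one more customer in group $j$. The term $S_j(t)$ measures the cost of committing that customer in advance, when the effect is $t+c$ standard errors and exposure at zero is held fixed. The condition asks for one effect size at which both groups pay for themselves. Since $S_1$ increases and $S_2$ decreases, it can be checked by solving $S_1(t)=\rho_1$ and comparing $S_2(t)$ with $\rho_2$.

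A marginal condition need not settle a global question, because the value of information is not concave in the sample size \citep{RS}. The proof of part 1 therefore works with the inverse of the exposure curve. With exposure at zero fixed, the effect size needed to reach any other exposure is log-convex in the two sample sizes.

\subsection{Holdout tests}

When $s_1=s_2$, every admissible plan has $f\le1/3$, whatever its split and threshold. Condition (B) becomes (Corollary \ref{cor:special})
\begin{equation}\label{eq:holdout}
\frac{n_1+n_2}{N}\le\frac{\min(n_1,n_2)}{\max(n_1,n_2)}.
\end{equation}
A 90/10 plan can thus be optimal only if it tests at most $1/9$ of the population, and a 95/5 plan only if it tests at most $1/19$.

\subsection{Tests with a mandated level}

The improved plan may have a higher Type I error rate. If competitors must keep that rate at or below $\alpha$, the characterization remains exact with a weaker version of (A) (Corollary \ref{cor:level}). For a balanced plan with $c=1.96$, numerical evaluation puts the largest admissible test share at about 48\%.

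\subsection{Unknown variances and conversion rates}

Dominance requires two exposures to agree exactly at $\Delta=0$, so a Normal approximation alone does not carry it to other models. It does carry over to two standard tests with exact levels (Proposition \ref{prop:other}). Fix shares and a level for which (A) fails with equal variances. For all large $N$, with integer sample sizes, the pooled $t$-test is strictly dominated by a smaller $t$-test for Normal responses with any unknown common variance. The same holds for the randomized Fisher exact test, for all conversion rates in a fixed compact subinterval of $(0,1)$.

\section{Applications}\label{sec:apps}

\subsection{Website testing}

In the website example of \citet{FB}, $N=100{,}000$, the variances are equal, and a standard power calculation gives 18,468 visitors per group. Suppose the firm deploys the new page when $z>1.96$. The test share is 36.9\%, so the plan is strictly dominated.

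One plan that dominates it has $n_1=17{,}000$ and $n_2=8{,}000$, with the threshold $c\approx0.992$ that matches exposure at zero. Table \ref{tab:web} compares the two.

\begin{table}[ht]
\centering
\caption{Expected share of all visitors who see the worse page. Effects are in standard errors of the standard test.}\label{tab:web}
\begin{tabular}{lcccccc}
\hline
True effect & $-3$ & $-1$ & 1 & 2 & 3 & 5\\
\hline
Standard test & 18.5\% & 18.6\% & 70.9\% & 49.0\% & 27.9\% & 18.5\%\\
Smaller test & 8.0\% & 10.9\% & 61.2\% & 39.0\% & 24.1\% & 17.2\%\\
\hline
\end{tabular}
\end{table}

The comparison holds between and beyond the tabulated values. The smaller test's exposure minus the standard test's is zero at zero. It increases everywhere except between about 1.50 and 4.33, and at 4.33 it is still about 0.013.

\subsection{Holdout testing}

Suppose a retailer tests a catalog on 20\% of its list with a 95/5 split, equal variances and any threshold $c$. This violates \eqref{eq:holdout}. Consider instead mailing everyone without a test with probability 0.1, and otherwise testing with shares $(1/90,1/10)$ and the same $c$.

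The exposure of this lottery is given by the original formula \eqref{eq:exposure}, with $v^2$ reduced by 5\%. It therefore earns more at every nonzero effect. The retailer need not randomize, since under any prior one of the two options beats the original plan.

\section{Discussion}\label{sec:discussion}

Part of the case against significance testing in a finite population needs no prior. Conditions (A) and (B) use only the shares, the threshold and the ratio of the variances, so they can be checked before a test is run. A prior is still needed to choose among the plans that pass, and the best plan may be far smaller than the bound \eqref{eq:fstar}.

The results concern expected profit from a known population. A fixed cost of deploying the challenger can break dominance near $\Delta=0$, although it reduces the improved plan's advantage by at most that cost. Risk aversion over realized profit, or a use for the estimate in later decisions, could also favor a larger test.

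Competitors may use any rule, but the plans we classify use the difference in means. Rules that weight the two means unequally, such as those that asymmetric Normal priors can produce, are not classified. Finding the admissible set for those rules, for sequential tests and for more than two treatments with unrestricted rules is left open.

\appendix
\section*{Appendix}

Throughout, $d=(a,c)$ is the plan under study, and $r,v,w_j,\rho_j,S_j$ refer to it. A competitor's shares are $b=(b_1,b_2)$, with roll share $r(b)$ and standard error $v(b)$. Inequalities between vectors are componentwise.

The exposure $F$ of any lottery is continuous in $(m_1,m_2)$, by dominated convergence. So a lottery is at least as good as $d$ if and only if $\Delta(F-F_d)\ge0$ everywhere, and this forces $F=F_d$ when $\Delta=0$.

\section{Preliminaries}

\begin{lem}[Secant slopes]\label{lem:S}
The functions $S_1$ and $S_2$ are convex. As $t$ runs over $\mathbb R$, $S_1$ increases strictly from $0$ to $\infty$ and $S_2$ decreases strictly from $\infty$ to $0$. Moreover $S_1S_2\ge1$, and
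\[S_1(c)=S_2(c)=\frac{2\Phi(c)-1}{2c\,\phi(c)}\ge1,\]
where the fraction equals $1$ at $c=0$.
\end{lem}
\begin{proof}
Since $R(t)=\int_0^\infty e^{ut-u^2/2}du$, the derivative $R'$ is convex and increases strictly from 0 to $\infty$, with $R'(0)=1$. Cauchy--Schwarz gives $R'(t)R'(-t)\ge1$. Now
\[S_1(t)=\int_0^1R'(-c+u(t+c))\,du,\qquad S_2(t)=\int_0^1R'(c-u(t+c))\,du.\]
These give convexity, monotonicity and the limits, and Cauchy--Schwarz again gives $S_1S_2\ge1$. The value at $t=c$ follows from \eqref{eq:S}.
\end{proof}

The next lemma uses the Hunt--Stein averaging argument and the Neyman--Pearson lemma \citep[see][]{LR}. Let $D=\overline y_2-\overline y_1$.

\begin{lem}[Reduction to the difference in means]\label{lem:reduce}
Suppose a lottery is at least as good as $d$.
\begin{enumerate}
\item There is a lottery that is at least as good as $d$, has the same distribution of $b$, uses the data only through $D$, and ignores the data when $b_1b_2=0$.
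\item If $b=a$ almost surely, the lottery has the same exposure as $d$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\nu$ be the distribution of $b$. When $b_1b_2>0$, let $T$ be the precision-weighted average of $\overline y_1$ and $\overline y_2$, which is independent of $D$. When only one group is sampled, let $T$ be its mean and let $D$ be an independent standard Normal variable. When neither is sampled, the rule is already constant. Write the rule as $\delta(b,D,T)$ and put
\[\delta_L(b,D)=\frac1{2L}\int_{-L}^L\delta(b,D,T)\,dT.\]
Fix $b$ and $\Delta$ and draw $m_1$ uniformly from $[-L,L]$. The total variation distance between the law of $T$ and the uniform law on $[-L,L]$ tends to zero as $L\to\infty$. By dominated convergence in $b$, the exposure of $\delta_L$ at $\Delta$ differs by $o(1)$ from the original exposure averaged over $m_1\in[-L,L]$.

A subsequence of $\delta_L$ converges weak-$*$ in $L^\infty(\nu\otimes\text{Lebesgue})$ to a $[0,1]$-valued rule. Exposure at each $\Delta$ is a constant plus the integral of the rule against an integrable function. Hence the inequality $\Delta(F-F_d)\ge0$ passes to the limit, which proves part 1.

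For part 2, compare the means $(0,0)$ and $(-w_1,w_2)$. Their likelihood ratio is proportional to $e^{D/v^2}$. The competing rule has the same level as \eqref{eq:rule} at the first point and at least its power at the second. By uniqueness in the Neyman--Pearson lemma, it equals \eqref{eq:rule} almost everywhere.
\end{proof}

\section{Admissible Plans}

Let $q=F_d(0)$. For $b>0$ with $b_2<q<1-b_1$, the \emph{matched plan} has shares $b$ and the threshold $c_b$ that solves $b_2+r(b)\Phi(-c_b)=q$. Its exposure $F_b$ is an increasing bijection from $\mathbb R$ to $(b_2,1-b_1)$, and $F_a=F_d$. Define
\[K_p(b)=\frac{F_b^{-1}(p)}{p-q}\quad(p\ne q),\qquad K_q(b)=\frac1{F_b'(0)}.\]
For $b\le a$, the matched plan is at least as good as $d$ if and only if
\begin{equation}\label{eq:K}
K_p(b)\le K_p(a)\quad\text{for all }p\in(a_2,1-a_1).
\end{equation}
Indeed, put $p=F_a(\Delta)$. For either sign of $\Delta\neq0$, the inequality $\Delta(F_b(\Delta)-p)\ge0$ is equivalent to $K_p(b)\le K_p(a)$. The case $p=q$ follows by continuity. Strict inequalities in \eqref{eq:K} give strict dominance.

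\begin{lem}[Convexity of the inverse exposure]\label{lem:convex}
The function $\log K_p$ is strictly convex on $\{b>0: b_2<\min(p,q),\ b_1<1-\max(p,q)\}$. If $p=a_2+r\Phi(t)$, then
\begin{equation}\label{eq:grad}
\frac{\partial\log K_p}{\partial b_j}(a)=\frac{S_j(t)-\rho_j}{r},\qquad j=1,2.
\end{equation}
\end{lem}
\begin{proof}
The function $I=\phi\circ\Phi^{-1}$ is concave, since $I''=-1/I$. Its perspective $H(u,z)=(u+z)I(u/(u+z))$ is therefore positive and concave for $u,z>0$. From \eqref{eq:exposure},
\[F_b'=\frac{H(F_b-b_2,\;1-F_b-b_1)}{v(b)}.\]
With $p_u=q+u(p-q)$, it follows that
\[K_p(b)=v(b)\int_0^1\frac{du}{H(p_u-b_2,\;1-p_u-b_1)}.\]
The integrand is log-convex in $b$, so the integral is log-convex by H\"older's inequality. Also $v(b)^2$ is a positive combination of $e^{-\log b_1}$ and $e^{-\log b_2}$. The Hessian of its logarithm is at least $\operatorname{diag}(w_j(b)/b_j^2)$, which is positive definite. This proves strict convexity.

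For the gradient, let $t_b=\Phi^{-1}((p-b_2)/r(b))$, so that $F_b^{-1}(p)=v(b)(t_b+c_b)$. At $b=a$,
\[\nabla t_b=\frac{(R(t),\,-R(-t))}{r},\qquad \nabla c_b=\frac{(-R(-c),\,R(c))}{r},\qquad\nabla\log v(b)=-\frac{(\rho_1,\rho_2)}{r}.\]
This gives \eqref{eq:grad} for $t\ne-c$. The integral formula is smooth in $(p,b)$, so the remaining case follows by continuity.
\end{proof}

\begin{prop}[Admissible plans]\label{prop:adm}
A plan is admissible if and only if (A) holds. If (A) fails, the plan is strictly dominated by an admissible matched plan with $b<a$ and $F_b'(0)>F_a'(0)$.
\end{prop}
\begin{proof}
Suppose (A) holds at $t$, and a procedure with shares $b$ is at least as good as $d$. Apply part 1 of Lemma \ref{lem:reduce}. The resulting exposure equals $q$ at zero and exceeds $q$ for $\Delta>0$, so it is not constant. Hence $b_1,b_2,r(b)>0$ and the rule has level in $(0,1)$. By the Neyman--Pearson lemma, the threshold rule with that level deploys treatment 2 at least as often when $\Delta>0$ and at most as often when $\Delta<0$. So the matched plan is at least as good as $d$.

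Letting $\Delta\to\pm\infty$ gives $b\le a$. Put $p=a_2+r\Phi(t)$. If $b\ne a$, Lemma \ref{lem:convex} gives
\begin{equation}\label{eq:tangent}
\log K_p(b)-\log K_p(a)>\frac1r\sum_j(\rho_j-S_j(t))(a_j-b_j)\ge0,
\end{equation}
which contradicts \eqref{eq:K}. Thus $b=a$, and by part 2 of Lemma \ref{lem:reduce} the original procedure does not dominate $d$.

Now suppose (A) fails. Write $S=(S_1,S_2)$ and $\rho=(\rho_1,\rho_2)$. By Lemma \ref{lem:S}, the set $\{u\in\mathbb R^2:u\ge S(t)\text{ for some }t\}$ is closed and convex. It does not contain $\rho$, so separation gives $\beta\ge0$ with
\begin{equation}\label{eq:sep}
\inf_t\ \beta\cdot S(t)>\beta\cdot\rho.
\end{equation}
Both coordinates of $\beta$ are positive, since each $S_j$ has infimum zero. Hence $\beta\cdot S(t)\to\infty$ as $|t|\to\infty$, uniformly for $c$ in a bounded set. The left side of \eqref{eq:sep} is therefore continuous in $c$.

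It follows that, for some $\varepsilon_0>0$, inequality \eqref{eq:sep} holds with the same $\beta$ for every matched plan $a-\varepsilon\beta$ with $0\le\varepsilon\le\varepsilon_0$. Applying \eqref{eq:grad} at each of these plans shows that $K_p(a-\varepsilon\beta)$ is strictly decreasing in $\varepsilon$, for every $p\in(a_2,1-a_1)$. So $b^0=a-\varepsilon_0\beta$ satisfies \eqref{eq:K} strictly, including at $p=q$.

Finally, consider the set of $b$ with $0<b\le b^0$ and $K_p(b)\le K_p(b^0)$ for all $p\in(a_2,1-a_1)$. It is compact, because $K_q(b)\ge v(b)/\phi(0)$ diverges as either share tends to zero. A minimizer of $b_1+b_2$ on this set satisfies (A), since otherwise the step just proved would give a smaller member of the set. This minimizer is the required plan.
\end{proof}

\begin{cor}[Mandated level]\label{cor:level}
A plan of level $\alpha$ is undominated among procedures that deploy treatment 2 with probability at most $\alpha$ whenever $\Delta=0$ if and only if, for some $t$,
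\[S_1(t)\le\rho_1\quad\text{and}\quad(1-\alpha)S_1(t)+\alpha S_2(t)\le(1-\alpha)\rho_1+\alpha\rho_2.\]
\end{cor}
\begin{proof}
A procedure that is at least as good as $d$ has $b\le a$ and level $(q-b_2)/r(b)$. For $b\le a$, this level is at most $\alpha$ exactly when $a-b$ lies in the cone generated by $(1,0)$ and $(1-\alpha,\alpha)$. If the condition holds, \eqref{eq:tangent} applies on that cone and forces $b=a$.

If it fails, apply the separation step to the convex pair $(S_1,(1-\alpha)S_1+\alpha S_2)$. This gives \eqref{eq:sep} with $\beta$ in the cone. For small $\varepsilon$, the matched plan $a-\varepsilon\beta$ then strictly dominates $d$ and has level at most $\alpha$.
\end{proof}

\section{Lotteries and Supporting Priors}

\begin{lem}[Choice of an effect size]\label{lem:t}
Suppose (A) and (B) hold. After exchanging the treatment labels if necessary, there is $t\le c$ with
\[k_j:=\rho_j-S_j(t)\ge0\quad(j=1,2),\qquad J^*:=S_1(t)-r/2\ge0.\]
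If (A) and (B) hold strictly, we can also arrange $k_1,k_2,J^*>0$ and $t\ne-c$.
\end{lem}
\begin{proof}
The solutions of (A) form a compact interval. Take its point $t$ nearest to $c$. Exchanging labels sends $(c,t)$ to $(-c,-t)$ and exchanges $S_1$ with $S_2$, so we may assume $t\le c$. Then $S_1(t)=\min(S_1(t),S_2(t))$.

If $t=c$, then $S_1(t)\ge1>r/2$. If $t<c$, then $t$ is the right endpoint of the interval, so $S_1(t)=\rho_1\ge r/2$ by (B). In the strict case we have $\min(S_1(t),S_2(t))>r/2$, and the interval has an interior. Move $t$ slightly into the interior, avoiding $-c$, and relabel again if necessary.
\end{proof}

Fix such a $t$ and put $x=t+c$. For a differentiable function $G$ of $\Delta$, define
\[\Lambda(G)=\frac1x\left[\frac{G(xv)}{\phi(x-c)}-\frac{G(0)}{\phi(c)}\right].\]
Here and below, expressions at $x=0$ are limits with $c$ fixed. If $G(0)=0$ and $\Delta G(\Delta)\ge0$ everywhere, then $\Lambda(G)\ge0$. Since $R(t)+R(-t)=1/\phi(t)$,
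\[\mu:=\Lambda(1)=S_1(t)-S_2(t)\le0.\]
Put $\gamma=(k_1,k_2-\mu)$, so that $\gamma_j=\rho_j-S_1(t)\ge0$.

Suppose a rule $\delta$ is applied to a statistic $Z\sim\mathcal N(\lambda\Delta/v,1)$, where $\lambda>0$. Then $\Lambda(E[\delta(Z)])=\int\delta\,g_\lambda$, where
\[g_\lambda(z)=\frac1x\left[\frac{\phi(z-\lambda x)}{\phi(t)}-\frac{\phi(z)}{\phi(c)}\right]=\frac{\phi(z)}{\phi(c)}\cdot\frac{e^{\lambda x(z-z_\lambda)}-1}{x},\qquad z_\lambda=\frac{\lambda x}2+\frac{c-t}{2\lambda}.\]
The function $g_\lambda$ has the sign of $z-z_\lambda$. So $\int\delta\,g_\lambda$ is at most $V(\lambda)=\int_{z_\lambda}^\infty g_\lambda$, and the threshold $z_\lambda$ attains this value. Differentiation gives
\begin{equation}\label{eq:V}
V'(\lambda)=\frac1{\phi(t)}\,\phi\!\left(\frac{c-t}{2\lambda}-\frac{\lambda x}2\right).
\end{equation}
As $\lambda\to0$, $g_\lambda\to\mu\phi$ in $L^1$, so $V$ extends continuously with $V(0)=0$. Also $z_1=c$, $V(1)=S_1(t)$ and $V'(1)=1$.

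Let $\lambda(b)=v/v(b)$, with $\lambda(b)=0$ if $b_1b_2=0$. Any procedure with $b>0$ that uses only $D$ has exposure $F$ satisfying
\begin{equation}\label{eq:B}
J:=\Lambda(F)-k\cdot b\ \le\ B(b):=r(b)V(\lambda(b))-\gamma\cdot b.
\end{equation}
We call $J$ its \emph{score}. The plan $d$ attains equality. Since $a\cdot\rho=r/2$, its score is $B(a)=J^*$.

\begin{lem}[Global maximum of the score]\label{lem:score}
For all feasible shares $b>0$ with $b\ne a$, we have $B(b)<J^*$. The Hessian of $B$ at $a$ is negative definite.
\end{lem}
\begin{proof}
By \eqref{eq:V}, $V(e^u)$ is a positive multiple of
\[\int_{-\infty}^u\exp\left\{z-\tfrac18(c-t)^2e^{-2z}-\tfrac18x^2e^{2z}\right\}dz.\]
The integrand is log-concave, so the integral is log-concave in $u$ \citep{Pr}. Thus $\log V$ is increasing and concave in $\log\lambda$.

The affine function $J^*+\gamma\cdot b$ has nonnegative coefficients and equals $rS_1(t)>0$ at $a$. It is therefore positive for all $b>0$, which settles the case $r(b)=0$. For $r(b)>0$ define
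\[h(b)=\log r(b)+\log V(\lambda(b))-\log(J^*+\gamma\cdot b).\]
Use the coordinates $u_j=\log b_j$. The first term, $\log(1-e^{u_1}-e^{u_2})$, has a negative definite Hessian. The second is concave, because $\log\lambda(b)=-\frac12\log\sum_jw_ja_je^{-u_j}$ is concave. The third is concave, because the logarithm of a sum of exponentials is convex.

At $a$ we have $h=0$ and
\[\frac{\partial h}{\partial b_j}=\frac{-S_1(t)+\rho_j-\gamma_j}{rS_1(t)}=0.\]
So $h<0$ away from $a$, and its Hessian at $a$ is negative definite in either set of coordinates. Both claims follow from $B(b)-J^*=(J^*+\gamma\cdot b)(e^{h(b)}-1)$.
\end{proof}

\begin{prop}[Admissibility among lotteries]\label{prop:lottery}
If (A) and (B) hold, no lottery dominates the plan. If either fails, some lottery strictly dominates it.
\end{prop}
\begin{proof}
Failure of (A) is covered by Proposition \ref{prop:adm}. Suppose (B) fails, say $a_1>w_1$. With probability $\varepsilon\in(0,a_1)$, give treatment 1 to everyone. Otherwise run the plan with shares $(a_1-\varepsilon,a_2)/(1-\varepsilon)$ and threshold $c$. The exposure of this lottery is $a_2+r\Phi(\Delta/v_\varepsilon-c)$, where
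\[\frac{v_\varepsilon^2}{v^2}=(1-\varepsilon)\left(\frac{w_1a_1}{a_1-\varepsilon}+w_2\right).\]
The derivative of this ratio at $\varepsilon=0$ is $w_1/a_1-1<0$. For small $\varepsilon$ we have $v_\varepsilon<v$, which gives strict dominance.

Now suppose (A) and (B) hold and a lottery is at least as good as $d$. Apply part 1 of Lemma \ref{lem:reduce}. For a component with $b>0$, put $\bar b=b$. A component with $b_1b_2=0$ has a constant exposure $e$; for it, put $\bar b=(1-e,e)$. Give each component the score $J=\Lambda(F)-k\cdot\bar b$.

Every component satisfies $\bar b_2\le F\le1-\bar b_1$. Letting $\Delta\to\pm\infty$ therefore gives $E[\bar b]\le a$. We also have $E[\Lambda(F)]\ge\Lambda(F_d)$. (When $x=0$, differentiation and expectation commute because $v(b)$ is bounded below.) Hence $E[J]\ge J^*$.

By \eqref{eq:B} and Lemma \ref{lem:score}, a component with $b>0$ has $J\le J^*$, with equality only if $b=a$. A constant component has
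\[J=-\gamma_1(1-e)-\gamma_2e\le0\le J^*.\]
Equality here requires $J^*=0$. In that case $t<c$ by Lemma \ref{lem:S}, so $\gamma_2\ge-\mu>0$, and equality forces $e=0$.

Thus almost every component either has $b=a$ and the threshold $z_1=c$, or has exposure zero. Matching $F_d(0)>0$ shows that the second kind has probability zero. So $b=a$ almost surely, and part 2 of Lemma \ref{lem:reduce} applies to the original lottery.
\end{proof}

\begin{prop}[Profit-maximizing plans]\label{prop:prior}
If (A) or (B) fails, then under every prior some procedure has higher expected profit than the plan. If both hold with strict inequalities, there is a prior under which the plan is the unique profit-maximizing procedure, up to changes of the rule on null sets. This prior has four possible values of $\Delta$ and a Normal baseline.
\end{prop}
\begin{proof}
A strictly dominating lottery has higher expected profit under every prior, and so does one of its components. This proves the first claim. For the second, take $t$ from the strict case of Lemma \ref{lem:t}.

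\emph{Step 1: The prior.} Let $x_+=\max(x,0)$ and $x_-=\min(x,0)$. There are $u_+,u_->0$ such that the score of a plan $(b,\tilde c)$ with exposure $F$ is
\[J(b,\tilde c)=u_+F(x_+v)-u_-F(x_-v)+k_1(F(\infty)-1)-k_2F(-\infty).\]
Let $G(\xi)$ be the gradient of $F(\xi v)$ with respect to $(b_1,b_2,\tilde c)$ at $(a,c)$. Its limits are $G(\infty)=(-1,0,0)$ and $G(-\infty)=(0,1,0)$. The third coordinate of $G(x_-)$ is nonzero, so these three vectors are linearly independent. Since $J$ is maximized at $(a,c)$,
\[u_+G(x_+)-u_-G(x_-)+k_1G(\infty)-k_2G(-\infty)=0.\]
For large $L$, put $\xi=(x_++1/L,\ x_--1/L,\ L,\ -L)$. By linear independence there are weights $\omega\to(u_+,-u_-,k_1,-k_2)$ as $L\to\infty$ such that
\begin{equation}\label{eq:crit}
\sum_i\omega_iG(\xi_i)=0.
\end{equation}
Let $Pr(\Delta=\xi_iv)$ be proportional to $\omega_i/\xi_i>0$. Let $\eta\sim\mathcal N(0,L)$ be independent of $\Delta$, and set $m_1=\eta-w_1\Delta$ and $m_2=\eta+w_2\Delta$. By \eqref{eq:profit}, maximizing expected profit is equivalent to maximizing
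\[J_L=\sum_i\omega_iF(\xi_iv)-\omega_3,\]
where $F(\Delta)$ now denotes exposure averaged over $\eta$.

\emph{Step 2: A sufficient statistic.} Given $\Delta$, the data are Normal, with a mean linear in $\Delta$ and a covariance free of $\Delta$. So they reduce to a linear statistic $Z\sim\mathcal N(\lambda_L(b)\Delta/v,1)$, where
\[\lambda_L(b)^2=v^2\min_z\left\{\frac{Nb_1(w_1+z)^2}{s_1^2}+\frac{Nb_2(w_2-z)^2}{s_2^2}+\frac{z^2}L\right\}.\]
As $L\to\infty$, $\lambda_L$ decreases to $\lambda$. The convergence is uniform on the closed simplex of shares by Dini's theorem. It holds in $C^2$ near $a$, because the formula is smooth in $(b,1/L)$ near $(a,0)$.

At $b=a$ the minimizer is $z=0$, so $Z=D/v$ and $\lambda_L(a)=1$. Since $\lambda_L\ge\lambda$ with equality at $a$, the two functions have the same gradient there.

When $\lambda_L(b)>0$, the best rule is a threshold $Z>\tilde c$, unique up to null sets. The reason is that $\sum_i\omega_i\exp(\lambda_L\xi_iZ-\lambda_L^2\xi_i^2/2)$ increases strictly from $-\infty$ to $\infty$ in $Z$. The best value of $J_L$ for given $b$ is continuous in $b$, so an optimal procedure exists. By \eqref{eq:crit}, $(a,c)$ is a critical point of $J_L(b,\tilde c)$.

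\emph{Step 3: Optimal procedures approach the plan.} Exposures are uniformly Lipschitz in $\Delta$, because $\lambda_L$ is bounded. They also lie between $b_2$ and $1-b_1$. Hence, uniformly over procedures,
\[J_L\le\Lambda(F)-k\cdot b+o(1)\le B(b)+o(1),\]
while $J_L(a,c)\to J^*$. The function $B$ is continuous on the closed simplex, and $B\le0<J^*$ when $b_1b_2=0$. By Lemma \ref{lem:score}, optimal shares tend to $a$. The same inequalities then force $\int_{\tilde c}^\infty g_1\to V(1)$ for optimal thresholds, so $\tilde c\to c$.

\emph{Step 4: They equal the plan.} Near $(a,c)$ we have $J_L\to J$ in $C^2$, since the Normal tails at $\pm L$ vanish together with their derivatives. The Hessian of $J$ at $(a,c)$ is negative definite. Its $\tilde c\tilde c$ entry is $-rg_1'(c)=-r$, and the Schur complement of that entry is the Hessian of $B$.

For large $L$, then, $J_L$ is strictly concave on a fixed ball around $(a,c)$. By Step 3 this ball contains every maximizer, and by Step 2 its center is a critical point. So $(a,c)$ is the only maximizer.
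\end{proof}

\begin{cor}[Balanced tests and holdouts]\label{cor:special}
\leavevmode
\begin{enumerate}
\item A balanced plan is admissible, also among lotteries, if $f\le f^*(c)$. It is strictly dominated by a smaller plan if $f>f^*(c)$, and it is optimal under some prior if $f<f^*(c)$.
\item If $s_1=s_2$, every admissible plan has $f\le1/3$, and (B) is equivalent to \eqref{eq:holdout}.
\end{enumerate}
\end{cor}
\begin{proof}
A balanced plan has $w_j=a_j/f$. So (B) holds strictly and $\rho_1=\rho_2=(1-f)/(2f)$. By Lemma \ref{lem:S}, $\max(S_1,S_2)$ is smallest at $t=c$. Thus (A) reads $(1-f)/(2f)\ge S_1(c)$, which is \eqref{eq:fstar}. Part 1 now follows from Propositions \ref{prop:adm}, \ref{prop:lottery} and \ref{prop:prior}.

If $s_1=s_2$, then $w_1=a_2/f$ and $w_2=a_1/f$, which turns (B) into \eqref{eq:holdout}. Under (A), $(r/2f)^2=\rho_1\rho_2\ge S_1(t)S_2(t)\ge1$, so $f\le1/3$.
\end{proof}

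\section{Symmetric and Log-Concave Priors}

Let $W_y$ have the $\mathcal N(y,1)$ distribution conditioned to be positive, and define
\[c_0=\sup_y\frac{\operatorname{Var}(W_y)}{E[W_y]}.\]
Write $u=E[W_y]>y$. Integration by parts gives $\operatorname{Var}(W_y)=1+(y-u)u\le1$. A log-concave distribution on the positive half-line has coefficient of variation at most one \citep{BP}, so also $\operatorname{Var}(W_y)\le u^2$. Hence the ratio is at most $\min(u,1/u)$, and $c_0\le1$. The numerical value $c_0\approx0.49$ is not used in any proof.

\begin{prop}[Priors that support a balanced test]\label{prop:logconcave}
If a balanced plan maximizes expected profit among plans, then \eqref{eq:foc} holds. If the prior on $\Delta$ is symmetric about some point, then $c=0$. If it is log-concave, then $|c|\le c_0$.
\end{prop}
\begin{proof}
At a balanced plan, moving $a$ in the direction $(-1,1)$ leaves $r$ unchanged and leaves $v$ unchanged to first order. The derivative of expected profit in this direction is $NE[\Delta]$. Its derivative in $c$ is $-NrE[\Delta\phi(\Delta/v-c)]$. Both must vanish, which gives \eqref{eq:foc}.

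Put $X=\Delta/v$. Then $E[X]=0$, and $c$ is the zero of the strictly increasing function $M(\theta)=E[Xe^{\theta X-X^2/2}]$. A symmetric $X$ must be symmetric about zero, so $M(0)=0$ and $c=0$.

For the log-concave case it suffices to show that $M(c_0)\ge0$ for every log-concave $X$ with $E[X]\ge0$, and to apply this to $X$ and $-X$. The integrand is bounded and continuous. By shifting $X$ slightly to the right, truncating and taking limits, we may assume compact support.

We use the following case of Theorems 1 and 2 of \citet{FG}. Among log-concave laws on a compact interval with nonnegative mean, the expectation of a continuous function is minimized either by a point mass at a nonnegative point, or by a mean-zero density proportional to $e^{-\beta x}$ on a subinterval $[-u,z]$. A point mass of this kind gives $M(c_0)\ge0$. For the density, let $c(u,z)$ be the zero of $M$. We show that $0\le c(u,z)\le c_0$ for $z\ge u$. Reflection then gives $c(u,z)\le0$ for $z<u$.

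Let $z\ge u$, so that $\beta\ge0$. Put $\theta=(z-u)/2$ and $Y=X-\theta$. Both $E[Y\mid|Y|]=-|Y|\tanh(\beta|Y|)$ and $e^{-Y^2/2}$ are nonincreasing in $|Y|$. Hence $\operatorname{Cov}(X,e^{-Y^2/2})\ge0$, which says that $M(\theta)\ge0$. So $c(u,z)\le\theta$, and $\ell(x)=\exp(c(u,z)x-x^2/2)$ takes its minimum over $[-u,z]$ at $z$.

Differentiating the equations $\int_{-u}^zxe^{-\beta x}dx=0$ and $\int_{-u}^zxe^{-\beta x}\ell(x)dx=0$ in $z$ gives
\[\frac{\partial c(u,z)}{\partial z}=ze^{-\beta z}\left[\frac1{\int_{-u}^zx^2e^{-\beta x}dx}-\frac{\ell(z)}{\int_{-u}^zx^2e^{-\beta x}\ell(x)dx}\right]\ge0.\]
Thus $c(u,z)$ is nondecreasing in $z$, starting from $c(u,u)=0$. As $z\to\infty$, the first equation gives $\beta\to1/u$. The second gives $c(u,z)-\beta\to y-u$, where $y$ solves $E[W_y]=u$. Therefore
\[c(u,z)\le\frac1u+y-u=\frac{\operatorname{Var}(W_y)}{E[W_y]}\le c_0.\qedhere\]
\end{proof}

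\section{Other Response Models}

\begin{prop}[$t$-tests and conversion rates]\label{prop:other}
Fix shares $a$ and a level $\alpha=\Phi(-c)$ for which (A) fails when $s_1=s_2$. Let $b<a$ be given by Proposition \ref{prop:adm}; it can be chosen independently of $N$ and the common variance. Put $n_j=\lfloor Na_j\rfloor$ and $\tilde n_j=\lfloor Nb_j\rfloor$, and define $\tilde\alpha_N$ by
\[\tilde n_2+(N-\tilde n_1-\tilde n_2)\tilde\alpha_N=n_2+(N-n_1-n_2)\alpha.\]
Deploy treatment 2 when a one-sided test rejects, in either of these settings:
\begin{enumerate}
\item Normal responses with an unknown common variance, and the pooled $t$-test.
\item Bernoulli responses with both means in $[\epsilon,1-\epsilon]$ for a fixed $\epsilon>0$, and Fisher's exact test, randomized to attain its level.
\end{enumerate}
There is $N_0$, not depending on the unknown parameters, such that for $N\ge N_0$ the design $(\tilde n_1,\tilde n_2,\tilde\alpha_N)$ earns strictly more than $(n_1,n_2,\alpha)$ whenever $m_1\ne m_2$.
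\end{prop}
\begin{proof}
Changing $N$ or the common variance multiplies every $K_p$ by the same constant, so the choice of $b$ is unaffected. Also $\tilde\alpha_N\to\Phi(-c_b)$. Both tests have exact levels, so the two exposures agree whenever $m_1=m_2$.

Suppose the claim fails along a sequence $N\to\infty$, at parameters with $\Delta_N\ne0$. In setting 1 we may take the standard deviation $s=1$, by scale invariance. In setting 2, pass to a subsequence on which $m_1(1-m_1)\to s^2$. Compute $v$ with this $s$, and pass to a further subsequence on which $x_N=\Delta_N/v\to x\in[-\infty,\infty]$.

Each test compares the difference in means, standardized by its pooled standard error, with a critical value that tends in probability to $c$ or $c_b$. For Fisher's test this is the hypergeometric central limit theorem. With $\lambda=\lambda(b)$, the two exposures therefore tend to
\[a_2+r\Phi(x-c)\qquad\text{and}\qquad b_2+r(b)\Phi(\lambda x-c_b).\]
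If $x\ne0$, the second limit minus the first has the sign of $x$. This follows from strict dominance when $x$ is finite, and from $b<a$ when it is infinite. Either way we have a contradiction.

Suppose $x=0$. Consider the first design. Let $P_0$ be the law under which both means equal $\bar m=(n_1m_1+n_2m_2)/(n_1+n_2)$. Let $Z$ and $\xi$ be $D$ and $\Delta_N$ divided by the standard deviation of $D$ under $P_0$, so that $\xi/x_N\to1$. The likelihood ratio $\mathcal L$ of the true law to $P_0$ satisfies
\[E_0[(\mathcal L-1-\xi Z)^2]\le e^{\xi^2}-1-\xi^2.\]
In setting 1 this follows from $\mathcal L=e^{\xi Z-\xi^2/2}$. In setting 2, $\mathcal L=\prod_i(1+h_ie_i)$, where the $e_i$ are the independent standardized responses, $\sum_ih_ie_i=\xi Z$ and $\sum_ih_i^2=\xi^2$. The left side is then $\prod_i(1+h_i^2)-1-\xi^2$.

Under $P_0$, $Z$ has unit variance and is asymptotically standard Normal, and $\delta-\mathbf 1\{Z>c\}\to0$ in probability. Hence
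\[\frac{E[\delta]-\alpha}{\xi}=E_0[\delta Z]+O(|\xi|)\to\phi(c).\]
The same argument applies to the second design, with $\xi/x_N\to\lambda$. The second exposure minus the first, divided by $x_N$, therefore tends to
\[r(b)\lambda\phi(c_b)-r\phi(c).\]
This is positive because $F_b'(0)>F_a'(0)$, which is again a contradiction.
\end{proof}

\end{document}
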